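# A Whitney Theorem for Persistent Homology: Three Dimensions Suffice for the Mod 2 Cycles of Densely Sampled Connected Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many dimensions are needed to display the cycles of a point cloud correctly. We call an embedding *ε-faithful* if it shortens no distance by more than $\varepsilon$, and if the identity on the data points matches the Rips homology classes of the embedding with those of the data, up to $\varepsilon$ at every scale. We prove that, for any compact metric space, any $q\ge1$ and any $\varepsilon>0$, all sufficiently dense samples embed $\varepsilon$-faithfully in $\mathbb R^{2q+3}$ in degrees at most $q$. For connected spaces $\mathbb R^{2q+2}$ suffices, and this is optimal over $\mathbb Z$ when $q+1$ is a power of two. For connected spaces, $q=1$ and coefficients $\mathbb Z/2$, the optimal dimension is exactly three. In this setting the plane suffices for all geodesic spaces, including non-planar graphs, but fails for a period-doubled closed curve. The embeddings may stretch distances greatly, and the required density depends on the space and on $\varepsilon$.

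## I. Introduction

Topology-aware dimensionality reduction (DR) maps a point cloud $X$ to a low-dimensional space $\mathbb R^\ell$ while trying to keep its persistent homology (PH). For clusters the problem is solved: TopoMap [2] preserves $\mathrm{PH}^0$ exactly in the plane, whatever the input.

Clémot, Digne and Tierny [1] address cycles, that is, $\mathrm{PH}^1$ with coefficients $\mathbb Z/2$. They stress that matching diagrams is not enough, since the cycles in the picture should pass through the same data points as the cycles of the input. They also observe that no existence guarantee is available, present a sample of the non-planar graph $K_5$ as a basic obstruction, and propose $\mathbb R^3$ and $\mathrm{PH}^2$ as next steps.

This raises a question that comes before the design of any loss. *Is there a fixed dimension in which cycles can always be preserved, and what is the smallest one?* We answer it for dense samples and arbitrarily small error. Our contributions are the following.

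1. *A dimension independent of the data.* Dense samples of any compact metric space embed faithfully in $\mathbb R^{2q+3}$ in degrees $\le q$, and in $\mathbb R^{2q+2}$ if the space is connected. The dimension depends neither on the error nor on the size, intrinsic dimension or number of features of the data.
2. *The optimal dimension for cycles.* For dense samples of connected spaces, degrees $\le1$ and coefficients $\mathbb Z/2$, three dimensions always suffice and two do not.
3. *A planar theorem.* Over a field and in degrees $\le 1$, the plane suffices for dense samples of every compact space with no empty lens. This includes $K_5$, so non-planarity is no obstruction once a small error and tearing are allowed.
4. *Lower bounds in every degree.* For connected spaces, $2q+2$ is optimal up to $O(\log q)$ over $\mathbb Z$ and $\mathbb Z/2$. It is exactly optimal over $\mathbb Z$ when $q+1\ge2$ is a power of two. Also, $\mathbb R^3$ does not suffice for $\mathrm{PH}^2$.

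The upper bounds rest on a realization theorem for Rips filtrations that uses no extra dimension (Theorem 3).

## II. Related Work

### A. Guarantees through distances

Sheehy [10] showed that Johnson–Lindenstrauss projections preserve the persistence of $n$ Euclidean points within a factor $1+\varepsilon$, in dimension $O(\varepsilon^{-2}\log n)$. Lotz [11] replaced $\log n$ by a squared Gaussian width. These maps preserve all distances approximately, so their target dimension must grow with the intrinsic dimension of the data. We remove this dependence by bounding distances from one side only.

### B. Topology-aware dimensionality reduction

Many methods optimize a topological loss [1], [3], [4]. The interleaving objective of Nelson and Luo [5] and the labelled comparison of Trofimov et al. [6] are closest to our notion of faithfulness. Other methods use landmarks, tearing or quotients [7]–[9]. To our knowledge, none of these works guarantees that a small $\mathrm{PH}^1$ error is attainable in a fixed dimension.

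### C. Realization and embedding

Adamaszek, Frick and Vakili [12] realize the homotopy type of any complex embedded in $\mathbb R^\ell$ as a Rips complex in $\mathbb R^\ell$, at one scale. Our realization controls all scales at once. Chambers et al. [13] showed that planar Rips complexes have free fundamental groups.

The bound $2q+2$ is a filtered analogue of Stallings' theorem that $k$-complexes embed in $\mathbb R^{2k}$ up to homotopy (see [14]). Our lower bounds in higher degree transfer Thom's non-embedding criterion [15] to point clouds. They use products of projective spaces, as is classical [16].

## III. Background

### A. Faithful embeddings

A *filtration* $K=(K_r)_{r\ge0}$ is a nested family of simplicial complexes on a fixed vertex set. For a pseudometric space $A$, the complex $\mathrm{Rips}_r(A)$ consists of the finite subsets of diameter at most $r$. Fix a degree $q\ge1$ and a coefficient group.

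A vertex map $g:K\to K'$ is an *$\varepsilon$-equivalence* if, for all $r\ge0$ and $j\le q$:

- **(E1)** $g$ maps $K_r$ simplicially into $K'_{r+\varepsilon}$.
- **(E2)** Every class of $H_j(K'_r)$ agrees in $K'_{r+2\varepsilon}$ with $g_*\gamma$ for some $\gamma\in H_j(K_{r+\varepsilon})$.
- **(E3)** If $\gamma\in H_j(K_r)$ and $g_*\gamma=0$ in $K'_{r+\varepsilon}$, then $\gamma=0$ in $K_{r+2\varepsilon}$.

The property persists when $\varepsilon$ increases, and errors add under composition. Standard contiguity arguments [18] give two more facts. Moving the values of a map into a Rips filtration by at most $\delta$ adds at most $2\delta$ to its error. Isometric maps with $\delta$-dense image, and nearest-point maps onto finite $\delta$-dense subsets, are $2\delta$-equivalences.

Given $\phi:X\to\mathbb R^\ell$, let $Z$ be the set $X$ with the distances $\|\phi(x)-\phi(x')\|$. We call $\phi$ an *$\varepsilon$-faithful embedding* if the identity $\mathrm{Rips}(Z)\to\mathrm{Rips}(X)$ is an $\varepsilon$-equivalence.

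Thus, up to the error, the picture has no false neighbors and shows every class of the data on actual points of a representing cycle. A cycle of the picture is filled exactly when the same cycle is filled in the data. Over a field, the diagrams are within bottleneck distance $\varepsilon$ in degrees $\le q$ [17].

Let $M$ be a compact metric space. A *$(\delta,\nu)$-sample* is a finite family in $M$, repetitions allowed, with at least $\nu$ members in every closed ball of radius $\delta$. Independent draws from a measure with support $M$ almost surely form such a sample eventually.

We say that $M$ *reduces to* $\mathbb R^\ell$ if, for every $\varepsilon>0$, there are $\delta$ and $\nu$ such that every $(\delta,\nu)$-sample has an $\varepsilon$-faithful embedding in $\mathbb R^\ell$.

Finally, $M$ *has no empty lens* if for all $x\ne y$ some $z\in M$ satisfies $\max(d(x,z),d(z,y))<d(x,y)$. Empty lenses are what creates $\mathrm{PH}^1$ classes at positive scales [1], [25].

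### B. Main statements

**Theorem 1.** *Let $M$ be a compact metric space and $q\ge1$.*

- *(a) $M$ reduces to $\mathbb R^{2q+3}$, for any coefficients.*
- *(b) If $M$ is connected, it reduces to $\mathbb R^{2q+2}$, for any coefficients.*
- *(c) If $M$ is connected and $q=1$, it reduces to $\mathbb R^3$ over $\mathbb Z/2$.*
- *(d) If $M$ has no empty lens and $q=1$, it reduces to $\mathbb R^2$ over any field.*

Let $\alpha(k)$ be the number of ones in the binary expansion of $k$.

**Theorem 2.**

- *(a) Some smooth closed curve in $\mathbb R^4$ does not reduce to $\mathbb R^2$ for $q=1$ over $\mathbb Z/2$.*
- *(b) Let $q\ge 1$. Suppose that every closed connected smooth submanifold of a Euclidean space reduces to $\mathbb R^\ell$. Then $\ell\ge 2q+3-\alpha(q+1)$ if the coefficients are $\mathbb Z$, and $\ell\ge 2q+1-\alpha(q)$ if they are $\mathbb Z/2$.*

### C. Tools

**Locally simplicial functions.** A function $f$ from a topological space $P$ to the vertices of a complex $K$ is *locally simplicial* if each point has a neighborhood whose finite subsets map to simplices. Evaluating $f$ at the corners of small singular simplices defines $f_*:H_*(P)\to H_*(K)$. This is natural in $P$ and $K$, and hence invariant under locally simplicial homotopies.

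On a finite complex $|K|$, select at each point a vertex whose barycentric coordinate is at least a fixed positive constant. This function is locally simplicial and induces the identity, by acyclic carriers.

**Regular triangulations.** Let $\mathcal T$ triangulate a convex $\ell$-polytope, with vertices $a_v$. Given numbers $b_v$, put $h_v(x)=\langle a_v,x\rangle-b_v$, and let $\mathrm{top}(x)$ be the set of $v$ maximizing $h_v(x)$. The triangulation is *regular* if the $b_v$ can be chosen so that its simplices are exactly the sets $\mathrm{top}(x)$, $x\in\mathbb R^\ell$. Schlegel diagrams of simplicial polytopes are regular, and stellar subdivisions preserve regularity [19], [20].

We also use three classical results.

- *Fiber lemma* [21]. If all closed simplices have contractible preimages under a simplicial map, the map is a homotopy equivalence. If the preimages are $q$-connected, it is an isomorphism on homology in degrees $\le q$.
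- *Relative simplicial approximation* [22]. A map of finite complexes that is simplicial on a subcomplex $L$ is homotopic relative to $L$ to a simplicial map, after stellar subdivisions of simplices outside $L$.
- *General position* [23]. Let $P$ be a compact polyhedron of dimension $\le k$. A PL embedding of a subpolyhedron $U$ in $\mathbb R^{2k}$ extends to a PL map of $P$ for which only finitely many points share their image with another point.

The next lemma lets us work with infinite subsets of $\mathbb R^\ell$.

**Lemma 1.** *Let $A$ carry the pseudometric induced by a map $z:A\to\mathbb R^\ell$, and suppose it has a $\delta$-dense subset of $\nu$ points. Let $g:\mathrm{Rips}(A)\to\mathrm{Rips}(M)$ be an $\varepsilon$-equivalence with $\delta$-dense image. Then every $(\delta,\nu)$-sample $X$ has an $(\varepsilon+8\delta)$-faithful embedding in $\mathbb R^\ell$.*

*Proof.* For the $\nu$ points $a$ of the dense subset, greedily choose distinct members $x_a\in X$ within $\delta$ of $g(a)$, and set $\iota(x_a)=a$. For every other $x$, choose $\iota(x)$ with $d(g\iota(x),x)\le\delta$. Put $\phi=z\circ\iota$.

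The map $\iota:Z\to A$ is isometric with $\delta$-dense image. Composing it with $g$ and a nearest-point map $M\to X$ gives an $(\varepsilon+4\delta)$-equivalence. This composite is within $2\delta$ of the identity. ∎

## IV. Rips Realization Without Extra Dimensions

We cut a very large convex body into cells and push the cells apart. The width of the gap between cells then determines when they meet in the Rips filtration. Throughout, $\delta>0$ is fixed, and the results hold in all degrees and for all coefficients.

### A. Opening the walls

A *wall system* consists of:

- a convex $\ell$-polytope $Q$;
- finitely many affine functions $h_v$, with gradients $a_v$;
- a continuous *width* $t:Q\to[0,T]$;
- a diffeomorphism $\Phi$ of $\mathbb R^\ell$ with $\Phi(Q)=Q$.

Put $V_\sigma=\{x\in Q:\sigma\subset\mathrm{top}(x)\}$ and $u_v(x)=D\Phi(x)^{-\top}a_v$. We require
$$t(x)\,\bigl|\,\|u_v(x)-u_{v'}(x)\|-1\,\bigr|\le\delta/2\quad\text{for distinct }v,v'\in\mathrm{top}(x).\tag{1}$$

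For a large parameter $\Lambda$, define
$$A=\{(x,v):x\in V_v\},\qquad z(x,v)=\Lambda\Phi(x)+t(x)u_v(x),$$
and give $A$ the pseudometric induced by $z$.

We compare $\mathrm{Rips}_r(A)$ with a space $E_r$. Let $V_\sigma(r)=V_\sigma\cap\{t\le r\}$ if $\sigma$ has at least two elements, and let $V_v(r)=V_v$. Writing $|\sigma|$ for the probability vectors supported in $\sigma$, set
$$E_r=\bigcup_\sigma V_\sigma(r)\times|\sigma|.$$
Define $e:E_r\to A$ by $e(x,y)=(x,v)$, where $v$ is the first index at which $y$ is largest.

**Lemma 2.** *For all large $\Lambda$ and all $r\ge0$:*

1. *If $r\le T$ and $\{(x_i,v_i)\}$ is a simplex of $\mathrm{Rips}_r(A)$, then some $p\in\bigcap_iV_{v_i}$ lies within $O(1/\Lambda)$ of every $x_i$. Moreover $t(p)\le r+\delta$, unless all $v_i$ are equal.*
2. *The function $e:E_r\to\mathrm{Rips}_{r+\delta}(A)$ is locally simplicial.*
3. *Every class of $\mathrm{Rips}_r(A)$ agrees in $\mathrm{Rips}_{r+2\delta}(A)$ with $e_*\beta$ for some $\beta\in H_*(E_{r+\delta})$.*

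*Proof.* Near $(x,y)$, the function $e$ uses only indices in the support of $y$. So claim 2 follows from (1) and continuity.

Let $B=\max\|t(x)u_v(x)\|$ and $r_0=\max(T,60B)$. Neither depends on $\Lambda$.

*Large scales.* We first show that any cycle of $\mathrm{Rips}_r(A)$, $r>r_0$, is homologous there to a cycle of $\mathrm{Rips}_{r_0}(A)$ (compare [24]). The set $z(A)$ is within Hausdorff distance $B$ of the convex set $\Lambda Q$.

Let $ab$ be a longest edge occurring in the cycle, of length $\rho>r_0$. Choose $m\in A$ within $2B$ of its midpoint. Every point within $\rho$ of both $a$ and $b$ is within $\frac{\sqrt3}2\rho+2B<0.9\rho$ of $m$.

Subdividing at $m$ all simplices containing $ab$ therefore preserves the homology class. It removes $ab$ and creates only edges shorter than $0.9\rho$. Finitely many such steps bring all edges down to length at most $r_0$. We may thus assume $r\le r_0$.

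*A local estimate.* All estimates below are uniform as $\Lambda\to\infty$. In a simplex of $\mathrm{Rips}_{r_0}(A)$, the points $x_i$ are within $O(1/\Lambda)$ of each other. If $x\in V_v$ and $x'\in V_{v'}$ are within $O(1/\Lambda)$ of $p\in Q$, then
$$z(x,v)-z(x',v')=\Lambda D\Phi(p)(x-x')+t(p)\bigl(u_v(p)-u_{v'}(p)\bigr)+o(1).\tag{2}$$
The inner product of the two main terms is
$$\Lambda\,t(p)\,\langle x-x',a_v-a_{v'}\rangle\ge0,\tag{3}$$
because $h_v-h_{v'}$ is nonnegative at $x$ and nonpositive at $x'$. Hence multiplying the first term by a factor in $[0,1]$ cannot increase the norm of their sum.

*A map to $E_{r+\delta}$.* Fix a triangulation of $Q$ in which every $V_v$ is a subcomplex. Its barycentric coordinates $\lambda_k$ are Lipschitz.

Let $P$ be a finite subcomplex of $\mathrm{Rips}_r(A)$, with vertices $(x_i,v_i)$. For $\mu\in|P|$, put $m_i=\mu_i/\max_j\mu_j$. Define $y(\mu)$ and $p(\mu)$ by normalizing the following vectors to have sum one:
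$$y(\mu)_v\propto\max_{i:\,v_i=v}(2m_i-1)_+,\qquad \lambda_k(p(\mu))\propto\min_i\bigl(\lambda_k(x_i)+(1-2m_i)_+\bigr).$$
An empty maximum is zero. Indices with $\mu_i=0$ do not affect the minimum, which therefore lies between $\min_{\mu_i>0}\lambda_k(x_i)$ and $\min_{m_i\ge1/2}\lambda_k(x_i)$.

It follows that $p(\mu)$ is well defined, continuous, and within $O(1/\Lambda)$ of every $x_i$ with $\mu_i>0$. If $m_i\ge1/2$, then $p(\mu)$ lies in the smallest simplex containing $x_i$, and hence in $V_{v_i}$.

If $y(\mu)$ is not a vertex, then (1), (2) and (3) give $t(p(\mu))\le r+\delta$. So $(p,y)$ is a continuous map $|P|\to E_{r+\delta}$. Taking $\mu$ to be the barycenter of a simplex proves claim 1.

*The homotopy.* For each $\mu$, choose $i$ with $m_i=1$ such that $v_i$ is the index that $e$ selects from $y(\mu)$. Set
$$H(\mu,s)=\bigl((1-s)x_i+s\,p(\mu),\ v_i\bigr).$$
This lies in $A$, since $V_{v_i}$ is convex.

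Near a given $\mu$, only indices with $m_i(\mu)=1$ are chosen. For two such indices, passing from time $0$ to time $s$ multiplies the first term of (2) by $1-s$. Their distance thus stays at most $r+o(1)$, and $H$ is locally simplicial into $\mathrm{Rips}_{r+2\delta}(A)$.

At $s=0$ it induces the inclusion of $P$, and at $s=1$ it equals $e\circ(p,y)$. This proves claim 3. ∎

### B. Equalizing the angles

For a regular triangulation, let $C_\sigma=\{x\in\mathbb R^\ell:\sigma\subset\mathrm{top}(x)\}$. This is a convex polyhedron with relative interior $\{\mathrm{top}=\sigma\}$. Its normal space is $N_\sigma=\mathrm{span}\{a_v-a_{v'}:v,v'\in\sigma\}$.

**Lemma 3.** *Given a regular triangulation, a compact set $Q_0$ and $\eta>0$, there is a compactly supported diffeomorphism $\Phi$ such that*
$$\bigl|\,\|u_v(x)-u_{v'}(x)\|^2-1\,\bigr|<\eta\quad\text{for all }x\in Q_0\text{ and distinct }v,v'\in\mathrm{top}(x).$$

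*Proof.* Call $x$ *good* if these inequalities hold at $x$. Good points form an open set, since $\mathrm{top}(x')\subset\mathrm{top}(x)$ for $x'$ near $x$. Start with $\Phi=\mathrm{id}$ and descend through $m=\ell+1,\dots,2$, assuming that all points of $Q_0$ with more than $m$ top indices are good.

Fix $\sigma$ with $m$ vertices. The bad points of $Q_0\cap C_\sigma$ form a compact subset of the relative interior of $C_\sigma$. Choose a smooth cutoff $\chi$ with values in $[0,1]$, equal to one on this subset and compactly supported in that relative interior.

For $x\in\mathrm{aff}\,C_\sigma$, consider the positive definite form $G_x(n)=\|D\Phi(x)^{-\top}n\|^2$ on $N_\sigma$. Let $G_*$ be the positive definite form for which the affinely independent points $a_v$, $v\in\sigma$, have mutual distances one. There is a unique positive $G_x$-self-adjoint operator $S_x$ with
$$G_x(S_xn)=(1-\chi(x))\,G_x(n)+\chi(x)\,G_*(n).$$
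It is smooth in $x$ and is the identity where $\chi=0$. Put $\Xi_x=-(\log S_x)^\top$.

Write points of $\mathbb R^\ell$ as $x+y$, with $x\in\mathrm{aff}\,C_\sigma$ and $y\in N_\sigma$. Let $\Psi$ be the time-one flow of the vector field $\theta(y)\,\Xi_xy$, where $\theta$ is a bump function equal to one near $0$. Take the support of $\theta$ so small that $\mathrm{top}\subset\sigma$ on the support of the field.

The map $\Psi$ fixes $C_\sigma$ pointwise, and $D\Psi(x)^{-\top}$ restricts to $S_x$ on $N_\sigma$. Replacing $\Phi$ by $\Phi\circ\Psi$ thus replaces $G_x$ by $(1-\chi)G_x+\chi G_*$. All of $Q_0\cap C_\sigma$ becomes good, and no other point with at least $m$ top indices is affected. Repeat for every $\sigma$. ∎

### C. The realization theorem

Let $L$ be a finite complex, and let $w:L\to[0,T]$ be monotone under inclusion and zero on vertices. The *capped filtration* $\hat L$ is $\{w\le r\}$ for $r<T$, and the full simplex on the vertices of $L$ for $r\ge T$.

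**Theorem 3.** *Let $\mathcal T$ be a regular triangulation of an $\ell$-polytope. Let $w:\mathcal T\to[0,T]$ be monotone, and zero on vertices and boundary simplices. For every $\delta>0$, there are a set $A$ with a bounded map $z:A\to\mathbb R^\ell$, and a surjective $2\delta$-equivalence $\pi:\mathrm{Rips}(A)\to\hat{\mathcal T}$.*

*Proof.* Choose a cube $Q_0$ whose interior contains every bounded $C_\sigma$ and meets the relative interior of every $C_\sigma$. The polytopes $C_\sigma\cap Q_0$ and their faces form a cell complex. At the barycenter $x$ of each cell, set $t(x)=w(\mathrm{top}(x))$. Interpolate linearly on the barycentric subdivision.

If $C_\sigma$ is unbounded, then $\sigma$ is a boundary simplex. So $t$ vanishes on $\partial Q_0$, and we extend it by zero.

On $C_\sigma$, the function $t$ has minimum $w(\sigma)$, attained at the barycenter of $C_\sigma\cap Q_0$. It is nondecreasing along rays from that point. Indeed, it is linear along a ray inside $Q_0$, and it vanishes identically on any ray that reaches $\partial Q_0$ within $C_\sigma$.

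Take $\Phi$ from Lemma 3 with $\eta T\le\delta/2$. Let $Q$ be a cube containing $Q_0$ and the support of $\Phi$. This gives a wall system. Define $\pi(x,v)=v$.

The set $V_\sigma(r)$ is empty if $w(\sigma)>r$, and star-shaped otherwise. By the gluing lemma, applied one simplex at a time, the projection $\mathrm{pr}:E_r\to|\hat{\mathcal T}_r|$ is a homotopy equivalence. For $r\ge T$, this uses that $\mathcal T$ is a ball. Moreover, $\pi_*e_*$ is $\mathrm{pr}_*$ followed by inclusion.

Lemma 2(1) now gives (E1), and Lemma 2(2) gives (E2).

For (E3), let $\gamma\in H_*(\mathrm{Rips}_r(A))$ have zero image in $\hat{\mathcal T}_{r+2\delta}$. Lemma 2(3) writes $\gamma=e_*\beta$ at scale $r+2\delta$, with $\beta\in H_*(E_{r+\delta})$. As $\pi$ shifts scales by at most $\delta$, the class $\mathrm{pr}_*\beta$ vanishes in $\hat{\mathcal T}_{r+3\delta}$. Hence $\beta$ vanishes in $E_{r+3\delta}$, and $\gamma$ vanishes in $\mathrm{Rips}_{r+4\delta}(A)$. ∎

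## V. Faithful Embeddings

By Theorem 3 and Lemma 1, it remains to construct, for each $\delta$, a pair $(\mathcal T,w)$ as above and an $O(\delta)$-equivalence $g:\hat{\mathcal T}\to\mathrm{Rips}(M)$ with $\delta$-dense image. We call $g(v)$ the *label* of $v$. We always take $T\ge\mathrm{diam}\,M$. Let $Y\subset M$ be finite and $\delta$-dense, and let $\Delta$ be an $\ell$-simplex.

### A. Arbitrary compact spaces

**Lemma 4.** *If $\ell\ge q+2$, it suffices to construct $w$ and the equivalence $g:\hat L\to\mathrm{Rips}(M)$ on a subcomplex $L\subset\mathrm{int}\,\Delta$ of a regular triangulation $\mathcal T$ of $\Delta$.*

*Proof.* In the graph of $\mathcal T$, merge the vertices of $L$ into one node and those of $\partial\Delta$ into another. Let $F$ be the edge set of a spanning tree. Each component of $F\cup\partial\Delta$ contains exactly one vertex of $L$, whose label we give to the whole component.

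Set $w=0$ on $F\cup\partial\Delta$, and $w=T$ on the remaining simplices outside $L$. Before time $T$, we have only attached trees and an $(\ell-1)$-sphere. So $\hat L_r\to\hat{\mathcal T}_r$ is an isomorphism in degrees $\le q$ for all $r$. ∎

*Proof of Theorem 1(a).* In a cyclic $(2q+4)$-polytope, any $q+2$ vertices span a face. Take one with $|Y|+2q+4$ vertices. Its Schlegel diagram is a regular triangulation of a $(2q+3)$-simplex, whose interior vertices we identify with $Y$.

Let $L$ be the complete $(q+1)$-skeleton on $Y$, and let $w$ be the diameter. Then $\hat L_r\to\mathrm{Rips}_r(Y)$ is an isomorphism in degrees $\le q$. Apply Lemma 4. ∎

### B. Correcting errors one step later

In lower dimensions this skeleton no longer embeds. We therefore let each step of the construction create unwanted homology, provided that the next step, at time $\delta$ later, kills it.

Call a compact polyhedron $U\subset\mathrm{int}\,\Delta$ *thin* if it is connected, has dimension at most $q+1$, and has connected complement. Consider the following property of $\ell$, $q$ and the coefficients.

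> **(X)** Every continuous map $f$ from a thin $U$ to a finite connected complex extends to a map $f'$ on a thin $U'\supset U$ such that, in degrees $\le q$, $f'_*$ is onto and $\ker f_*$ vanishes in $H_*(U')$.

Nothing is required of $\ker f'_*$.

**Lemma 5.** *Let $L_0\subset\dots\subset L_n$ be subcomplexes, with a common vertex set, of a regular triangulation of $\Delta$. Any compact polyhedron in $\Delta$ becomes a subcomplex after finitely many edge subdivisions. There is then a simplicial map $\kappa$ from the subdivided $L_n$ to $L_n$, homotopic to the identity, such that each $\kappa^{-1}(L_i)\to L_i$ is a homotopy equivalence.*

*Proof.* Given a hyperplane, split every edge that crosses it at the crossing point. No new edge crosses it, so both half-spaces become subcomplexes. Finitely many hyperplanes suffice for a polyhedron.

When an edge $uv$ of $L_n$ is split at $m$, send $m$ to $u$ and fix the other vertices. The preimage of a closed simplex $\sigma$ is $\sigma$ if $u\notin\sigma$. It is a subdivision of $\sigma$ if $u,v\in\sigma$, and a cone with apex $u$ otherwise. The fiber lemma applies. Compose these maps over all splits. ∎

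When we use Lemma 5, we pull back the levels $L_i$ and the labels along $\kappa$.

**Lemma 6.** *If $\ell\ge q+2$ and (X) holds, then every connected compact $M$ reduces to $\mathbb R^\ell$.*

*Proof.* Put $K_i=\mathrm{Rips}_{(i+2)\delta}(Y)$. These complexes are connected, because $M$ is.

We construct by induction a regular triangulation of $\Delta$ and subcomplexes $L_0\subset\dots\subset L_n$ with a common vertex set, with $|L_n|$ thin. We also construct a labelling $g$ onto $Y$ that maps each $L_i$ simplicially to $K_i$. For $1\le i\le n$ and in degrees $\le q$, we maintain:

- $H_*(L_i)\to H_*(K_i)$ is onto;
- the kernel of $H_*(L_{i-1})\to H_*(K_{i-1})$ vanishes in $L_i$.

Start with a path $L_0$, labelled by a walk in $K_0$ that visits all of $Y$.

For the induction step, apply (X) to $g:|L_n|\to|K_{n+1}|$. Make $U'$ a subcomplex by Lemma 5. By homotopy extension, we may assume that $f'$ extends the pulled-back labelling. Relative simplicial approximation then gives a triangulation $L_{n+1}\supset L_n$ of $U'$ and an extension of $g$. Both conditions hold for $i=n+1$.

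It remains to make the new vertices present from time zero. First add them to $L_0,\dots,L_n$ as isolated vertices. Join each to an old vertex by a polygonal arc in $\mathrm{int}\,\Delta$ that meets $U'$ only at its ends. The arcs can have disjoint interiors, since the complement of $U'$ is connected and $\ell\ge3$.

Make the arcs subcomplexes by Lemma 5. Split them finely enough to label each by a walk in $K_0$ between the labels of its ends, and add them to every level.

Up to homotopy, the levels $i\le n$ have only gained pendant paths, so their conditions are unchanged. Enlarging $L_{n+1}$ preserves the conditions for $i=n+1$. Adding arcs preserves thinness. This completes the step.

Stop when $n\delta\ge\mathrm{diam}\,M$. Let $L_i$ enter at time $i\delta$, and cap at $T=(n+1)\delta$. The two conditions give (E2) and (E3), so $g:\hat L\to\mathrm{Rips}(Y)$ is a $2\delta$-equivalence. Apply Lemma 4. ∎

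### C. Dimension $2q+2$

*Proof of Theorem 1(b).* We verify (X). Let $f:U\to|K|$ be given. Let $P\supset U$ be the $(q+1)$-skeleton of the simplicial mapping cylinder of a simplicial approximation of $f$. Then $f$ extends to a map $\bar f:P\to|K|$ that is an isomorphism in degrees $\le q$.

Extend the inclusion of $U$ to a general position map $\psi:P\to\mathrm{int}\,\Delta$. Only finitely many fibers of $\psi$ contain more than one point. Each is finite and has at most one point in $U$.

Since $K$ is connected, we can homotope $\bar f$ relative to $U$ so that it is constant on these fibers. It then factors as $f'\circ\psi$, with $f'$ defined on $U'=\psi(P)$. The map $f'_*$ is onto, and $\ker f_*$ vanishes already in $P$. Finally, $U'$ has codimension at least two, so it is thin. ∎

### D. Dimension three

*Proof of Theorem 1(c).* We verify (X) for $\ell=3$, $q=1$ and coefficients $\mathbb Z/2$. Let $f:U\to|K|$ be given. Attaching loops to $U$ makes $f_*$ onto. It then suffices to kill one nonzero class $\gamma\in H_1(U)$ with $f_*\gamma=0$, and to repeat this for a basis of the original kernel.

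*A spanning surface.* Let $W\subset\mathrm{int}\,\Delta$ be a regular neighborhood of $U$, and extend $f$ to $W$ by retraction. Let $C$ be the closure of $S^3\setminus W$. It is connected, because $U$ is thin. The Mayer–Vietoris sequence gives
$$H_1(\partial W)\cong H_1(W)\oplus H_1(C).$$
The class $(\gamma,0)$ is therefore the boundary of a nonzero class in $H_2(C,\partial C)$. Like every mod 2 class of codimension one, this class is represented by a properly embedded compact PL surface $S\subset C$.

*Making it connected and non-orientable.* If $S$ is disconnected, some arc in $\mathrm{int}\,C$ joins two components and otherwise misses $S$. Adding a tube along the arc preserves the mod 2 class. So we may assume that $S$ is connected.

Since its class is nonzero, $S$ does not separate $C$. If $S$ is orientable, it is two-sided, and an arc in $C\setminus S$ leads from one side to the other. A tube along this arc makes $S$ one-sided, hence non-orientable. Adding small handles then makes its number $m$ of crosscaps as large as we wish.

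*Extending the map.* We have
$$\pi_1(S)=\langle a_1,\dots,a_m,c_1,\dots,c_s\mid a_1^2\cdots a_m^2=c_1\cdots c_s\rangle,$$
where the $c_i$ are the boundary circles. Join their images under $f$ to a base point of $K$. The product of the resulting loops represents $f_*\gamma=0$.

The group $H_1(K;\mathbb Z/2)$ is the quotient of $\pi_1(K)$ by the subgroup generated by squares. So this product is a product of $m$ squares once $m$ is large enough. Sending the $a_i$ to the elements being squared extends $f$ over $S$. The class $\gamma$ vanishes in $W\cup S$.

*Restoring thinness.* Move $S$ into $\mathrm{int}\,\Delta$ by a PL homeomorphism of $S^3$ fixing $W$. Triangulate $W\cup S$ with $U$ as a subcomplex, and keep the 2-skeleton.

By Alexander duality, $U$ carries no nonzero 2-cycle. As long as the new complex carries one, delete an open triangle of that cycle lying outside $U$. This changes neither $H_0$ nor $H_1$. The final complex $U'$ has $H_2(U')=0$, so its complement is connected. ∎

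### E. The plane

*Proof of Theorem 1(d).* The argument follows the idea of [1] of laying out the chains that fill cycles, but gives each filling its own region of the plane.

*Filling polygons.* For a pair with $d(x,y)\ge\delta$, compactness provides a lens point that improves on $d(x,y)$ by a uniform positive margin. Splitting pairs recursively at lens points therefore terminates.

This gives a path $P(x,y)$ with steps at most $\delta$. Together with the edge $xy$, it bounds an abstract triangulated polygon with no interior vertex and no edge longer than $d(x,y)$. Take $P(y,x)$ to be the reverse path, and take $P(x,y)$ to be the edge itself when $d(x,y)\le\delta$.

Consequently $\mathcal H=H_1(\mathrm{Rips}_\delta(M))$ maps onto $H_1(\mathrm{Rips}_r(M))$ for all $r\ge\delta$. Likewise $H_1(\mathrm{Rips}_{\delta/3}(M))$ maps onto $\mathcal H$. The latter map factors through the Rips complex of a finite $\delta/3$-dense set, so $\mathcal H$ is finite-dimensional.

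Let $\mathcal N_r$ be the kernel of $\mathcal H\to H_1(\mathrm{Rips}_r(M))$. Replace each edge by its path in the boundary of a filling chain. This shows that $\mathcal N_r$ is spanned by the loops $P(a,b)P(b,c)P(c,a)$ with $\mathrm{diam}\{a,b,c\}\le r$.

Extending bases along $\mathcal N_{2\delta}\subset\mathcal N_{3\delta}\subset\cdots$, we obtain a basis of such loops $\gamma_1,\dots,\gamma_m$ and multiples $d_i$ of $\delta$ with two properties:

- if $r$ is a positive multiple of $\delta$, then $\mathcal N_r$ is spanned by the $\gamma_i$ with $d_i\le r$;
- $\gamma_i$ bounds a triangulated polygon $D_i$ with no interior vertex and no edge longer than $d_i$.

*Assembling a disc.* Enlarge $Y$ so that it contains all labels used and $\mathrm{Rips}_\delta(Y)$ is connected. Inside a large polygon, draw the $D_i$ disjointly, together with a separate path labelled by a walk through all of $Y$ in $\mathrm{Rips}_\delta(Y)$.

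Let $\Sigma$ be the large polygon minus the interiors of the $D_i$. It retracts onto a graph formed by the $\partial D_i$, the path and some connecting arcs. So the labelling extends to a continuous map $\Sigma\to|\mathrm{Rips}_\delta(Y)|$. Relative simplicial approximation makes this map simplicial.

We obtain a labelled triangulated disc $\mathcal T$. Set $w=0$ on $\Sigma$, and $w=d_i$ on the rest of $D_i$. Then $H_1(\hat{\mathcal T}_r)$ has as a basis the $\partial D_i$ with $d_i>r$. The labelling is thus an isomorphism in degrees $0$ and $1$ at every positive multiple of $\delta$, and hence an $O(\delta)$-equivalence.

Finally, cone off $\partial\mathcal T$ and realize the resulting sphere as a convex polytope, by Steinitz's theorem [20]. A projective map sending the apex to vertical infinity exhibits $\mathcal T$ as a regular triangulation of a convex polygon. Theorem 3 applies. ∎

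Geodesic spaces have no empty lens, since they have midpoints. So every finite connected metric graph reduces to the plane.

The same holds for the complete graph $K_n$ with its *Euclidean* metric, as the 1-skeleton of the standard simplex. For points on the same or adjacent edges, move the point farther from a common vertex slightly towards it. For points $x,y$ on disjoint edges, let $z$ be the midpoint of their nearest vertices. Then $\|x-z\|\le\|x\|$ and $\|y-z\|\le\|y\|$, while $\|x-y\|^2=\|x\|^2+\|y\|^2$.

### F. Sample size

For connected spaces in dimension $2q+3$, an explicit wall system gives a polynomial bound.

**Theorem 4.** *Let $M$ be compact and connected, with a $\delta$-dense subset $Y$ of $N$ points. Every $(\delta,(2N)^{C})$-sample has an $O(\delta)$-faithful embedding in $\mathbb R^{2q+3}$, where $C$ depends only on $q$.*

*Proof.* Take a walk $y_1,\dots,y_{2N}$ through all of $Y$, with steps at most $2\delta$. Let $D(s,s')$ be the piecewise bilinear interpolation of $d(y_i,y_j)$. Put $k=q+1$ and $T=6N\delta$.

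Let $S$ be a regular $k$-simplex whose barycentric coordinates $x_0,\dots,x_k$ have gradients at mutual distance one. Use the wall system
$$Q=S\times[1,2N]^{k+1},\quad h_c=x_c,\quad\Phi=\mathrm{id},\quad t(x,s)=\max_{a\ne b}\psi(x_a)\psi(x_b)D(s_a,s_b),$$
where $\psi(\xi)=\min(1,(k+1)\xi)$. Label $((x,s),c)\in A$ by $y_i$, with $i$ an integer nearest to $s_c$. By Lemma 2(1), this labelling $g$ satisfies (E1) with error $O(\delta)$.

On $V_\sigma$, moving $x$ straight to the barycenter of the face $\sigma$ does not increase $t$. At the end, $t$ is the maximum of $D(s_a,s_b)$ over distinct $a,b\in\sigma$.

By the gluing lemma, the map $(x,s,y)\mapsto\sum_c y_c\cdot(c,s_c)$ is therefore a homotopy equivalence $E_r\to J_r$. Here $J_r$ is the part of the join of $k+1$ intervals on which $D(s_a,s_b)\le r$ for all distinct $a,b$ of positive weight.

Triangulate the join with vertices $(c,i)$, labelled $y_i$. Let $L_r$ consist of the simplices whose labels have diameter at most $r$. Then
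$$|L_r|\subset J_r\subset|L_{r+4\delta}|.$$
Under $L_r\to\mathrm{Rips}_r(Y)$, the preimage of a closed simplex is a join of $k+1$ nonempty complexes, and so is $q$-connected. By the fiber lemma, $g_*e_*$ is an isomorphism in degrees $\le q$ up to shifts of $O(\delta)$. Claims 2 and 3 of Lemma 2 now give (E2) and (E3), as in Theorem 3.

For the size bound, rescale $M$ beforehand so that $\delta=1$. Then $T$, $B$ and the Lipschitz constant of $t$ are polynomial in $N$. The polytope $Q$ and its cells are the image of a fixed configuration under an affine map of polynomial distortion. So every error in Lemma 2 is at most $\mathrm{poly}(N)/\Lambda$, and a polynomial $\Lambda$ suffices. The set $z(A)$ then has a $\delta$-dense subset of polynomial size. Apply Lemma 1. ∎

## VI. Obstructions

Let $M\subset\mathbb R^h$ be a closed submanifold and $X\subset M$ a finite $\varepsilon$-dense family, with $\varepsilon$ small. Suppose that $\phi:X\to\mathbb R^\ell$ is $\varepsilon$-faithful. Define $F:\mathbb R^\ell\to\mathbb R^h$ coordinatewise by
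$$F^{(i)}(p)=\min_{x\in X}\bigl(x^{(i)}+\|p-\phi(x)\|\bigr).$$
Each coordinate is 1-Lipschitz, and (E1) gives $|F^{(i)}(\phi(x))-x^{(i)}|\le\varepsilon$. So $F$ maps any straight simplex of $\mathrm{Rips}_{O(\varepsilon)}(Z)$ to within $O(\varepsilon)$ of the corresponding data points.

### A. Counter-example in the plane

*Proof of Theorem 2(a).* Put $b=1/20$ and
$$M=\{(e^{2i\theta},\,b\,e^{i\theta}):\theta\in\mathbb R\}\subset\mathbb C^2.$$
This curve bounds the Möbius band swept out by the segments, of length $2b$, from parameter $\theta$ to parameter $\theta+\pi$. A 1-cycle with very short edges is homologous to a multiple of the curve. Triangulating the band and moving its vertices to $X$ shows that every mod 2 one-cycle of $\mathrm{Rips}_{6\varepsilon}(X)$ bounds in $\mathrm{Rips}_{3b}(X)$.

Suppose $\ell=2$, and write $F=(F_1,F_2)$ in complex coordinates. The curve is represented in $\mathrm{Rips}_{3\varepsilon}(X)$. By (E2), some cycle of $\mathrm{Rips}_{4\varepsilon}(Z)$ has a straight-line drawing on which $F_2$ has odd winding number around zero.

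Split this drawing into simple closed polygons. On one of them, say $\Gamma$, the winding number is still odd.

Along $\Gamma$, the function $F_1$ is within $O(\varepsilon)$ of $(F_2/b)^2$. Its winding number is therefore nonzero, and $F_1$ vanishes at some point $p$ enclosed by $\Gamma$. Since $F_1$ is $\sqrt2$-Lipschitz and $|F_1|\ge1-2\varepsilon$ on $\phi(X)$, the point $p$ is at distance more than $1/2$ from $\phi(X)$.

Subdivide $\Gamma$ into steps of length at most $\varepsilon$, and move each vertex to a nearest point of $\phi(X)$. We get a loop in $\mathrm{Rips}_{5\varepsilon}(Z)$ that winds once around $p$. It bounds in $\mathrm{Rips}_{3b}(X)$, so by (E3) it bounds in $\mathrm{Rips}_{3b+2\varepsilon}(Z)$. But no triangle of that complex covers $p$, a contradiction. ∎

### B. Higher degrees

We use Thom's theorem [15, Ch. III]. For a compact polyhedron in $\mathbb R^\ell$, the conjugate Steenrod square $\chi(\mathrm{Sq}^i)$ vanishes on $H^j(\,\cdot\,;\mathbb Z/2)$ whenever $2i+j\ge\ell$.

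*Proof of Theorem 2(b).* For $k\ge1$, write $k=2^{n_1}+\dots+2^{n_\alpha}$ with $\alpha=\alpha(k)$. Embed $M=\prod_i\mathbb{RP}^{2^{n_i}}$ smoothly in a Euclidean space.

Let $\xi_i\in H^1(M;\mathbb Z/2)$ be the generators. The total operation $\chi(\mathrm{Sq})$ is multiplicative and sends $\xi_i$ to $\xi_i+\xi_i^2+\xi_i^4+\cdots$. Hence $\chi(\mathrm{Sq}^{k-\alpha})(\xi_1\cdots\xi_\alpha)$ is the nonzero class of $H^k(M;\mathbb Z/2)$.

Let $\Omega\subset\mathbb R^\ell$ be the union of the straight simplices of $\mathrm{Rips}_{6\varepsilon}(Z)$. Composing $F$ with the tubular retraction onto $M$ gives $f:\Omega\to M$. The induced map $|\mathrm{Rips}_{6\varepsilon}(Z)|\to M$ is close, and thus homotopic, to the natural map through $|\mathrm{Rips}_{7\varepsilon}(X)|$.

Suppose that the mod 2 fundamental class of $M$ lies in the image of $f_*$. Then $f^*$ is nonzero in degree $k$. Thom's theorem forces $2(k-\alpha)+\alpha<\ell$, that is,
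$$\ell\ge2k+1-\alpha(k).\tag{4}$$

*Over $\mathbb Z/2$*, take $k=q$. A fine triangulation represents the fundamental class in $\mathrm{Rips}_{3\varepsilon}(X)$, and (E2) lifts it to $Z$. So (4) holds.

*Over $\mathbb Z$*, take $k=q+1\ge2$, so that $M$ is non-orientable. Orient the top simplices of a fine triangulation arbitrarily. Their sum has boundary $2\gamma$, where $\gamma$ is an integral $q$-cycle that is nonzero in $H_q(M;\mathbb Z)$. Move these chains to $\mathrm{Rips}_{3\varepsilon}(X)$.

By (E2), $\gamma$ is homologous in $\mathrm{Rips}_{5\varepsilon}(X)$ to a cycle $\gamma'$ of $\mathrm{Rips}_{4\varepsilon}(Z)$. By (E3), we have $2\gamma'=\partial c$ for a chain $c$ of $\mathrm{Rips}_{6\varepsilon}(Z)$.

The chain $c$ is a mod 2 cycle. Its image in $M$ has nonzero Bockstein $[\gamma]$, so that image is the fundamental class. Again (4) holds. ∎

For $q=2$, this gives $\ell\ge4$ over $\mathbb Z/2$. Dense samples of the projective plane therefore have no faithful picture in $\mathbb R^3$ that includes $\mathrm{PH}^2$.

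## VII. Limitations

Our embeddings tear the data: nearby input points may be placed far apart, and one input arc may be drawn several times with different sample points. This is why Theorem 1(d) is compatible with the crossings for $K_5$ discussed in [1]. The error is arbitrarily small but not zero, and we bound the bottleneck distance rather than the Wasserstein distance.

Some sampling hypothesis is necessary. A set of $n$ points in $\mathbb R^\ell$ has $O_\ell(n)$ bars in degree one, because generic relative neighborhood graphs have bounded degree and their edges account for all births [25]. A complete bipartite graph metric has quadratically many bars $[1,2)$.

We bound the required sample size only in Theorem 4, and we do not claim that the constructions are practical. The lower bounds concern faithful embeddings, and say nothing about embeddings that merely match diagrams.

## VIII. Conclusion

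For dense samples, the dimension needed to preserve persistent homology is governed by the homological degree, whatever the dimension of the data. For the mod 2 cycles of connected spaces it is exactly three. A non-planar graph can be shown faithfully in the plane, whereas a single period-doubled loop cannot.

Three questions remain open: the exact optimal dimension in every degree, a characterization of the spaces that reduce to the plane, and the sample size needed in $\mathbb R^3$.
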